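\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\LARGE \textbf{Finite Information in\medskip}}

{\LARGE \textbf{Convex Team Problems}}
\bigskip\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\textbf{Abstract.} We determine how much of its information a convex team
needs. There are $n\geq2$ agents with arbitrary exogenous information about a
finite set of states of nature. The payoff is concave and $1$-Lipschitz, and
the joint decisions lie in a unit ball of any dimension. For the Euclidean
norm, one sampling scheme replaces the information of each agent by a list of
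$n^{O(1/\varepsilon)}$ states and loses at most $\varepsilon$ in all such
problems at once. With six or more states, $n^{\Omega(1/\varepsilon)}$ bits are
necessary. For decisions in $\ell_2$-sums of a Banach space $X$ and twelve or
more states, a bounded number of bits suffices at every accuracy if and only if
alternating martingale transforms in $X$ grow sublinearly. This is also
equivalent to compactness of the space of information structures under the
value distance. The condition holds for uniformly convex norms and fails for
$\ell_1$ and $\ell_\infty$. Under it, the equicontinuity question of Mertens
has a positive answer for concave-convex games with the same
normalization.\bigskip

\textbf{Keywords} \ Team decision problems, Value of information,
Informational constraints, Hierarchies of beliefs, Martingale transforms

\textbf{Mathematics Subject Classification -- MSC2020:} 90B70, 90C15, 91A27,
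60G42, 46B09\bigskip
\end{quotation}

\section{Introduction}

\textbf{1. The amount and the value of information.} Evstigneev, Vanaei and
Zhitlukhin \cite{EVZ} extend the duality of Rockafellar and Wets \cite{RW} to
convex teams and construct Lagrange multipliers for their informational
constraints. They end with the problem of measuring and evaluating information
when there are several decision makers (DMs), noting that a signal may be
large in Shannon's sense and yet be worth little. We study a question behind
this remark, in the tradition of Marschak and Radner \cite{MR}: how many bits
of an agent's information carry its economic value?

For one DM and finitely many states of nature the answer is classical. Only
the posterior distribution matters (Blackwell \cite{Bl}). Rounding it to $b$
bits causes a loss exponentially small in $b$, simultaneously in all problems
with payoffs bounded by one. A member of a team must also forecast what the
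others believe, what they believe about her beliefs, and so on without end.
For a given problem one can still round the optimal decisions, and there are
approximation and continuity theorems for a fixed payoff; see Saldi et al.\
\cite{SYL} and Hogeboom-Burr and Y\"{u}ksel \cite{HY}. But the rounding depends
on the problem, and the number of bits grows with its dimension. An information
system often has to be chosen before the problems it will serve are known.

\textbf{2. Spaces of information structures.} Uniform finite approximation is
closely tied to compactness. Mertens and Zamir \cite{MZ} represent information
structures by distributions on a compact space of hierarchies of beliefs. The
value of each finite zero-sum game is a continuous function of this
distribution \cite[Chapter III]{MSZ}. Mertens \cite{Me} asked whether the values
of all uniformly bounded games are equicontinuous. Gensbittel, P\k{e}ski and
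Renault \cite{GPR}, in the work closest to ours, measure the distance between
two structures by the largest difference of values. They show that this
distance is not totally bounded, so the answer is negative. For teams, the
order on information structures defined by their values was characterized by
Lehrer et al.\ \cite{LRS}.

Compactness and finite approximation go together in the theory of dense graphs
as well; see Lov\'{a}sz and Szegedy \cite{LS} and, for a distance based on
sampled trees, B\"{o}ker \cite{Bo}. Bedaywi et al.\ \cite{BEHR} use graph
regularity to coarsen observations in a given communication game with finitely
many actions.

\textbf{3. Finite information for convex teams.} We show that for convex teams
the answer is decided by the norm in which decisions are measured. In the
Euclidean case the worst loss from keeping $b\geq n$ bits per agent is of order
$\log n/\log b$, where $n\geq2$ is the size of the team and the number of states
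is fixed and at least six (Theorem 1). The upper bound depends neither on the
information structure nor on the dimension of the problem. For a general norm
and at least twelve states, the loss that remains as $b\rightarrow\infty$
equals, within a factor of $22$, a martingale constant of the norm (Theorem 2).
The space of information structures is then compact exactly when this constant
is zero (Theorem 3). Throughout, payoffs are concave and Lipschitz, the set of
states is finite, and decisions do not affect information.

All the upper bounds come from one scheme: each agent repeatedly adds to her
record one simulated copy of the state and of everybody's records. Recursive
conditional sampling is used in algorithms for multistage problems by Cetin et
al.\ \cite{CCG}, and the geometric sample sizes resemble those of multilevel
Monte Carlo \cite{Gi}. Our analysis is by martingales and involves no algorithm.
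The Euclidean lower bound ends with the standard entropy estimate for random
access codes \cite{ANTV}. The general lower bound rests on an explicit shadow
price on information. Its construction was suggested by the ``first wrong
report loses'' games of \cite{GPR} and by the proof of relative property (T) in
Shalom \cite{Sh}. The identification of beliefs in Theorem 3 is a concave
version of the familiar use of iterated scoring rules \cite{DFM}.

The definitions and the three theorems are in Section 2, and Section 3 proves
them. Material constraints and zero-sum games are treated in Section 4.
Auxiliary facts, numbered (FA1)--(FA5), are deferred to the Appendix.

\section{Model and results}

\textbf{1. The model.} Let $T$ be a set of $n\geq2$ agents and $\Theta$ a finite
set of states of nature. An \textit{information structure} $\cI$ consists of a
probability space $(\Omega,\cF,P)$, a random state $\theta\in\Theta$ and
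$\sigma$-algebras $\cF_t\subseteq\cF$, $t\in T$. The $\cF_t$ are arbitrary, so
the partially ordered time of \cite{EVZ} is included. We write
$E_t=E(\cdot\mid\cF_t)$.

Fix a real Banach space $X\neq\{0\}$. Every finite product of normed spaces is
given the norm $|a|=(\sum_i|a_i|^2)^{1/2}$. For a random vector we put
$\|\xi\|=(E|\xi|^2)^{1/2}$. A \textit{problem} consists of decision sets $A_t$
and a payoff $f$ with the following properties.

\begin{itemize}
\item[(A)] Each $A_t$ is a non-empty, compact, convex and finite-dimensional
subset of some finite power of $X$, and $|a|\leq1$ on $A=\prod_tA_t$.

\item[(B)] For each state $\theta$, the function
$f(\theta,\cdot):A\rightarrow[-1,1]$ is concave and $1$-Lipschitz.
\end{itemize}

We denote a problem by its payoff $f$ and the class of all problems by
$\cC(X)$. The members of $\cC(\mathbb{R})$ are called \textit{Euclidean}; their
dimension is arbitrary. The constants in (A) and (B) are only a normalization.
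With radius $R$ and Lipschitz constant $L$, the losses in Theorems 1 and 2 are
multiplied by $LR$.

A \textit{program} is a random vector $x=(x_t)$ with values in $A$. It is
\textit{adapted} if each $x_t$ is $\cF_t$-measurable. Put
\[
F(x)=Ef(\theta,x),\qquad V(\cI,f)=\max\{F(x):x\text{ is adapted}\}.
\]
The maximum is attained by (FA3).

\textbf{2. Compressions.} Enlarge the probability space by uniform random
variables $U_t$, $t\in T$, independent of each other and of $\cF$. Let
$\cF_t^+=\cF_t\vee\sigma(U_t)$.

\textbf{Definition.} A \textit{compression} of $\cI$ is a family of
$\cF_t^+$-measurable random variables $m_t$ with finitely many values. It
\textit{uses $b$ bits} if each $m_t$ takes at most $2^b$ values. We identify it
with the information structure $\cJ$ in which agent $t$ observes only $m_t$. Its
\textit{loss} in the problem $f$ is $V(\cI,f)-V(\cJ,f)$.

If $x$ is adapted to $\cJ$, then $E(x\mid\cF)$ is adapted to $\cI$, and Jensen's
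inequality gives
\begin{equation}
F(E(x\mid\cF))\geq F(x). \label{jensen}
\end{equation}
Hence the loss is non-negative.

The \textit{records} $m_t^j$ of the agents and the \textit{team records}
$\zeta^j$ are defined recursively. The records $m_t^0$ are empty, and
\begin{equation}
\zeta^j=(\theta,(m_s^j)_{s\in T}),\qquad m_t^{j+1}=(m_t^j,\tilde{\zeta}_t^j).
\label{records}
\end{equation}
Here agent $t$ draws $\tilde{\zeta}_t^j$ from the conditional distribution of
$\zeta^j$ given $\cF_t$, using a fresh independent portion of $U_t$. By
induction, $\zeta^j$ is a list of $(n+1)^j$ states and $m_t^j$ is a list of
$((n+1)^j-1)/n$ states. Denote the compression $(m_t^k)_{t\in T}$ by $\cI^k$. It
requires no communication and does not depend on the problem.

\textbf{3. Euclidean problems.} In the Euclidean case the records have the best
possible length, up to a constant in the exponent.

\textbf{Theorem 1.} \textit{(a) For every information structure $\cI$, every
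$k\geq0$ and every Euclidean problem $f$,}
\[
V(\cI,f)-V(\cI^k,f)\leq\frac{5}{k+1}.
\]

\textit{(b) Let $|\Theta|\geq6$. There is an information structure such that for
every $k\geq1$ and some Euclidean problem, each compression using fewer than
$n^{k-1}/4$ bits loses more than $1/(12k)$.}

Thus, for fixed $\Theta$ with $|\Theta|\geq6$ and for $b\geq n$, the worst-case
loss of the best compression to $b$ bits lies between two positive multiples of
$\log n/\log b$. This is so whether the compression is chosen before or after
the problem. In the latter case one can fix the values of the $U_t$, so that
the compression becomes a family of finite partitions.

\textbf{4. General norms.} Let $\mu_r(X)$ be the least constant such that
\begin{equation}
\Big\|\frac1r\sum_{i=1}^r(\xi_{2i}-\xi_{2i-1})\Big\|\leq\mu_r(X)\|\xi_{2r}\|
\label{mu}
\end{equation}
for all $X$-valued martingales $\xi_1,\ldots,\xi_{2r}$ on finite probability
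spaces. Put
\[
\mu(X)=\inf_{r\geq1}\mu_r(X)\in[0,2].
\]
The numbers $r\mu_r(X)$ are a version of the UMD constants for martingales of
finite length, cf.\ Wenzel \cite{We}. They are subadditive in $r$, so $\mu(X)=0$
means that they grow sublinearly. We have $\mu(X)=0$ if $X$ has an equivalent
uniformly convex norm, for instance if $X=L_p$ with $1<p<\infty$. On the other
hand, $\mu(\ell_1)=\mu(\ell_\infty)=2$. See (FA1) and (FA2).

\textbf{Theorem 2.} \textit{(a) For each $\delta>0$ there is $k$, depending only
on $X$, $\delta$, $n$ and $|\Theta|$, such that for all $\cI$ and all
$f\in\cC(X)$}
\[
V(\cI,f)-V(\cI^k,f)\leq\mu(X)+\delta.
\]

\textit{(b) There is an information structure $\cI_*$ with two agents and twelve
states that has the following property. For every $X$ and every $b$ there is
$f\in\cC(X)$ in which each compression of $\cI_*$ using $b$ bits loses at least
$\mu(X)/22$. This problem has an optimal program with finitely many values.}

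Taking $X=\ell_1$, we see that boundedness and concavity of the payoff do not by
themselves limit the amount of useful information, even for two agents.

\textbf{5. The space of information structures.} Following \cite{GPR}, define
the pseudometric
\[
d_X(\cI,\cJ)=\sup_{f\in\cC(X)}|V(\cI,f)-V(\cJ,f)|
\]
on the information structures with given $T$ and $\Theta$.

Let $\Sigma^0=\Theta$ and $\Sigma^{j+1}=\Sigma^j\times\mathcal{P}(\Sigma^j)^T$,
where $\mathcal{P}$ denotes the probability measures with the weak topology.
These spaces and their projective limit $\Sigma$ are compact and metrizable.
Given $\cI$, put $h^0=\theta$, and let $h^{j+1}\in\Sigma^{j+1}$ consist of $h^j$
and its conditional distributions given $\cF_t$, $t\in T$. The random element
$h=(h^j)$ of $\Sigma$ is the \textit{hierarchy of beliefs} \cite{MZ}. Denote its
distribution by $\pi(\cI)$ and the set of all such distributions by $\Pi$. This
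set is weakly compact by (FA5).

\textbf{Theorem 3.} \textit{If $|\Theta|\geq12$, the following are equivalent.}

\begin{itemize}
\item[(i)] $\mu(X)=0$.

\item[(ii)] \textit{For each $\varepsilon>0$ there is $b$ such that every $\cI$
has a compression $\cJ$ using $b$ bits with $d_X(\cI,\cJ)\leq\varepsilon$.}

\item[(iii)] \textit{The pseudometric $d_X$ is totally bounded.}

\item[(iv)] \textit{For any structures $\cI_i$ and $\cI$, we have
$d_X(\cI_i,\cI)\rightarrow0$ if and only if $\pi(\cI_i)\rightarrow\pi(\cI)$
weakly.}
\end{itemize}

\textit{Condition (i) implies (ii)--(iv) for every finite $\Theta$.}

Under (iv), information structures, identified when their distance is zero,
form a compact metric space homeomorphic to $\Pi$. In particular, all norms with
$\mu(X)=0$ define the same topology on information structures.

\section{Proofs}

\textbf{1. Two properties of the records.} Fix an agent $t$. Write $m^j=m_t^j$
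and $z^j=(\theta,(m_s^j)_{s\neq t})$, so that $\zeta^j=(m^j,z^j)$. The variable
$U_t$ is independent of $\cF$ and the other $U_s$ taken together. Therefore:

\begin{itemize}
\item[(R1)] The conditional distributions of $z^j$ given $\cF_t^+$ and given
$\cF_t$ coincide. In particular, $m^j$ and $z^j$ are independent given $\cF_t$.
\end{itemize}

By a \textit{copy} of a random variable we mean one with the same conditional
distribution given $\cF_t$. By (\ref{records}) and (R1), $m^{j+1}$ consists of
three parts that are independent given $\cF_t$: the record $m^j$, a copy of
$m^j$, and a copy $\tilde{z}^j$ of $z^j$. Since $z^i$ is a part of $z^j$ for
$i\leq j$, induction on $l$ gives:

\begin{itemize}
\item[(R2)] For $l>i$, the record $m^l$ contains $2^{l-i}-1$ copies of $z^i$
which, together with $m^i$, are mutually independent given $\cF_t$.
\end{itemize}

\textbf{2. Averaged programs.} Let $y=(y_t)$, where $y_t$ is $\cF_t$-measurable
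with values in a finite-dimensional subspace of a power of $X$, and $|y|\leq1$.
For non-negative weights $\lambda_0,\ldots,\lambda_k$ with sum one, define
\[
Sy=\sum_{j=0}^k\lambda_jE(y\mid\zeta^j),\qquad
(Hy)_t=\sum_{j=0}^k\lambda_jE(y_t\mid m_t^j).
\]

\textbf{Proposition 1.} \textit{(a) If $X=\mathbb{R}$ and the weights are equal,
then $\|Sy-Hy\|\leq5/(k+1)$.}

\textit{(b) For each $\delta>0$ there are $k$ and weights, depending only on $X$,
$\delta$, $n$ and $|\Theta|$, such that $E|Sy-Hy|\leq\mu(X)+\delta$.}

Suppose that $y$ is an optimal program. Then $Sy$ and $Hy$ take values in $A$,
and $Hy$ is adapted to $\cI^k$. Each $\zeta^j$ contains $\theta$, so Jensen's
inequality gives $F(Sy)\geq F(y)$. By (B),
\[
V(\cI^k,f)\geq F(Hy)\geq V(\cI,f)-E|Sy-Hy|.
\]
Thus Proposition 1 implies Theorems 1(a) and 2(a).

\textbf{3. Proof of Proposition 1(a).} Fix $t$ and write $y$ for $y_t$. In this
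step $\langle\cdot,\cdot\rangle$ is the scalar product in $L_2$. For
$0\leq j\leq k$ put
\[
x^j=E(y\mid m^j),\qquad e_j=E(y\mid m^j,z^j)-x^j,\qquad d_j=x^{j+1}-x^j,
\]
with the convention $x^{k+1}=y$. The $d_j$ are martingale differences, and so
$\sum_j\|d_j\|^2\leq\|y\|^2$. We shall prove that
\begin{equation}
\|e_0+\cdots+e_k\|^2\leq25\|y\|^2. \label{sum-e}
\end{equation}
Summation over $t$ then gives the assertion.

First,
\begin{equation}
\|e_j\|\leq\|d_j\|. \label{e-d}
\end{equation}
For $j=k$ this holds because $e_k=E(d_k\mid\zeta^k)$. For $j<k$ the triples
$(y,m^j,z^j)$ and $(y,m^j,\tilde{z}^j)$ have the same distribution, and
$(m^j,\tilde{z}^j)$ is a part of $m^{j+1}$. Hence
\[
\|e_j\|=\|E(y\mid m^j,\tilde{z}^j)-x^j\|=\|E(d_j\mid m^j,\tilde{z}^j)\|
\leq\|d_j\|.
\]

Next let $i<j$. Since $e_i$ is a function of $\zeta^j$,
\begin{equation}
\langle e_i,e_j\rangle=\langle e_i,y-x^j\rangle=\sum_{l=j}^k\langle
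e_i,d_l\rangle. \label{cross}
\end{equation}
Fix $l>i$ and write $e_i=\psi(m^i,z^i)$. By (R1),
\[
\bar{e}:=E(e_i\mid\cF_t^+)=\sum_z\psi(m^i,z)P(z^i=z\mid\cF_t).
\]
Let $\hat{e}$ be the average of $\psi(m^i,\cdot)$ over the copies in (R2). Given
$\cF_t$ and $m^i$, it is a mean of $2^{l-i}-1\geq2^{l-i-1}$ independent terms,
each distributed as $e_i$ and having expectation $\bar{e}$. Therefore
$\|\bar{e}-\hat{e}\|^2\leq2^{-(l-i-1)}\|e_i\|^2$. The vector $d_l$ is
$\cF_t^+$-measurable and orthogonal to all functions of $m^l$, including
$\hat{e}$. Together with (\ref{e-d}), this yields
\[
|\langle e_i,d_l\rangle|=|\langle\bar{e}-\hat{e},d_l\rangle|
\leq2^{-(l-i-1)/2}\|d_i\|\,\|d_l\|.
\]
When (\ref{cross}) is summed over $i<j$, the pair $(i,l)$ occurs $l-i$ times.
By the Cauchy--Schwarz inequality, $\sum_i\|d_i\|\,\|d_{i+p}\|\leq\|y\|^2$ for
each $p$. Consequently,
\[
\Big\|\sum_je_j\Big\|^2\leq\Big(1+2\sum_{p\geq1}p\,2^{-(p-1)/2}\Big)\|y\|^2.
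\]
The series equals $(1-2^{-1/2})^{-2}<12$, which proves (\ref{sum-e}).
\hfill$\square$

\textbf{4. Proof of Proposition 1(b).} Fix $t$ and $i<l$. Let
$N_i=|\Theta|^{(n+1)^i}$, an upper bound for the number of values of $z^i$. We
claim that
\begin{equation}
E\big|E(y_t\mid m^l,z^i)-E(y_t\mid m^l)\big|\leq
2\Big(\frac{N_i}{2^{l-i}-1}\Big)^{1/2}. \label{suff}
\end{equation}
Put $y'=y_t-E(y_t\mid m^l)$ and $p_z=P(z^i=z\mid\cF_t)$. Let $\hat{p}_z$ be the
frequency of $z$ among the copies in (R2). The left-hand side of (\ref{suff})
equals
\[
\sum_zE\big|E(y'\mathbf{1}_{\{z^i=z\}}\mid m^l)\big|
=\sum_zE\big|E(y'(p_z-\hat{p}_z)\mid m^l)\big|.
\]
Here we used (R1), the equality $E(y'\mid m^l)=0$, and the fact that $\hat{p}_z$
is a function of $m^l$. Now (\ref{suff}) follows from $|y'|\leq2$,
$E_t|p_z-\hat{p}_z|\leq(p_z/(2^{l-i}-1))^{1/2}$ and
$\sum_zp_z^{1/2}\leq N_i^{1/2}$.

Choose $r$ with $\mu_r(X)\leq\mu(X)+\delta/2$. Then choose
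$0=k_0<k_1<\cdots<k_r$ so that the right-hand side of (\ref{suff}) is at most
$\delta/(4n)$ for each pair $(k_{j-1},k_j)$ in place of $(i,l)$. Since
$r\mu_r(X)$ is subadditive, $r$ can be replaced beforehand by a multiple of
itself, so we may assume that $2/r\leq\delta/4$. Put $k=k_r$ and give weight
$1/r$ to each of $k_0,\ldots,k_{r-1}$. For fixed $t$, the vectors
\[
\xi_{2j-1}=E(y_t\mid\zeta^{k_{j-1}}),\qquad
\xi_{2j}=E(y_t\mid\zeta^{k_{j-1}},m_t^{k_j}),\qquad j=1,\ldots,r,
\]
form a martingale with respect to finite $\sigma$-algebras. The average of its
odd terms is $(Sy)_t$. Denote the average of its even terms by $w_t$.
Inequality (\ref{mu}) extends to powers of $X$ by summing squares. Summing
squares over $t$ as well, we get $E|w-Sy|\leq\|w-Sy\|\leq\mu_r(X)$.

Let $w_t'=r^{-1}\sum_{j=1}^rE(y_t\mid m_t^{k_j})$. By (\ref{suff}),
$E|w-w'|\leq\delta/4$. The averages $w'$ and $Hy$ differ only in their end
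terms, and $\|(E(y_t\mid m_t^j))_t\|\leq1$ for all $j$. Hence
$E|w'-Hy|\leq2/r\leq\delta/4$. Adding the three estimates completes the proof.
\hfill$\square$

\textbf{5. Proof of Theorem 1(b).} Let $\Gamma$ be the free product of $n$ cyclic
groups of order three, with generators $\tau_t$, $t\in T$. Let $\Omega$ consist of
the pairs $\omega=(s,c)$, where $s\in\{-1,1\}^\Gamma$ and $c\in\mathbb{Z}_3$ is a
\textit{colour}. All coordinates are independent and uniform. Let $\tau_t$
replace $s(\cdot)$ by $s(\cdot\,\tau_t)$ and $c$ by $c+1$. This defines a
measure-preserving action of $\Gamma$. The state $\theta$ consists of the colour
and the sign $s(1)$, so that the sign in $\theta(\gamma\omega)$ is $s(\gamma)$.
Let $\cF_t$ consist of the $\tau_t$-invariant events.

Fix an agent $t_1$. Let $W$ be the set of words
$w=(t_1,i_1,\ldots,t_k,i_k)$ with $t_{j+1}\neq t_j$ and $i_j\in\{1,2\}$. Then
$|W|=2^k(n-1)^{k-1}\geq2n^{k-1}$. Put
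\[
\gamma_j^w=\tau_{t_j}^{i_j}\cdots\tau_{t_1}^{i_1},\qquad
c_j^w=i_1+\cdots+i_j\in\mathbb{Z}_3.
\]
The elements $\gamma_k^w$, $w\in W$, are distinct. For each $w$ and $j\leq k$,
agent $t_j$ chooses a number $a_j^w\in[-1,1]$. The payoff is
\[
f(\theta,a)=-\frac1{|W|}\sum_{w\in W}\sum_{j=1}^k
\mathbf{1}_{\{c=c_j^w\}}|a_j^w-a_{j+1}^w|,\qquad a_{k+1}^w:=s(1).
\]
It is concave, $|f|\leq2k$, and $|a|\leq(k|W|)^{1/2}$. Each decision enters at
most two terms, so the Lipschitz constant is at most $2(k/|W|)^{1/2}$. After
rescaling the decisions, $f/(2k)$ satisfies (A) and (B).

Let $y$ be adapted. For $\omega$ of colour $0$ put
$Y_j^w(\omega)=y_j^w(\gamma_j^w\omega)$, $j\leq k$, and
$Y_{k+1}^w(\omega)=s(\gamma_k^w)$. By invariance, $y_1^w(\omega)=Y_1^w(\omega)$
and $y_{j+1}^w(\gamma_j^w\omega)=Y_{j+1}^w(\omega)$ for $j<k$. The map
$\gamma_j^w$ sends $\{c=0\}$ onto $\{c=c_j^w\}$. Writing $E^0$ for the
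expectation given $c=0$, we obtain
\begin{equation}
-F(y)=\frac1{3|W|}\sum_w\sum_{j=1}^kE^0|Y_j^w-Y_{j+1}^w|
\geq\frac1{3|W|}\sum_wE^0|y_1^w-s(\gamma_k^w)|. \label{chain}
\end{equation}
Every orbit of a generator has exactly one point of each colour. Hence the
functions $Y_j^w$, $j\leq k$, can be prescribed arbitrarily. Taking them equal to
$Y_{k+1}^w$ shows that the value is $0$.

Suppose that a compression using $b$ bits loses at most $1/(12k)$ in the
normalized problem. Then it admits a program $x$ with $F(x)\geq-1/6$. Apply
(\ref{jensen}) and (\ref{chain}) to $y=E(x\mid\cF)$. Since
$|y_1^w-s(\gamma_k^w)|=1-y_1^ws(\gamma_k^w)$, the average over $w$ of
$E^0x_1^ws(\gamma_k^w)$ is at least $1/2$. All the $x_1^w$ are functions of
$m_{t_1}$. By (FA4), $|W|/4\leq2b$, and so $b\geq n^{k-1}/4$.\hfill$\square$

\textbf{6. Vectors obtained from an oscillating martingale.} We turn to Theorem
2(b). If $\mu=\mu(X)$ is zero, a constant payoff will do, so let $\mu>0$. From
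now on $\langle\cdot,\cdot\rangle$ is the pairing between a normed space and its
dual. For a binary sequence $w$, let $p_N(w)$ be the position of its first
non-zero digit, or $N+1$ if the first $N$ digits vanish. Binary sequences are
subtracted digitwise modulo $2$.

\textbf{Lemma 1.} \textit{Let $N$ be a positive even number and $0<\delta<\mu/2$.
There are a finite power $Y$ of $X$, numbers $\alpha,\beta$ with
$\beta-\alpha\geq\mu-2\delta$, and vectors $u_s\in Y$, $v_s\in Y^*$ of norm at
most one, $s\in\{0,1\}^N$, such that}
\[
\langle v_s,u_{s'}\rangle=\varphi_{p_N(s-s')},
\]
\textit{where $|\varphi_p-\beta|\leq\delta$ for odd $p$ and
$|\varphi_p-\alpha|\leq\delta$ for even $p$.}

\textit{Proof.} For every $r$ there are a martingale $\xi_1,\ldots,\xi_{2r}$ on a
finite probability space and an $X^*$-valued random vector $\eta$, with
$\|\xi_{2r}\|\leq1$ and $\|\eta\|\leq1$, for which the numbers
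$\varphi_j=E\langle\eta,\xi_j\rangle\in[-1,1]$ satisfy
\[
\frac1r\sum_{i=1}^r(\varphi_{2i}-\varphi_{2i-1})\geq\mu-\delta.
\]
At least $r\delta/2$ of the differences are not less than $\mu-2\delta$. If $r$
is large, $N$ of the corresponding pairs $(\varphi_{2i-1},\varphi_{2i})$ lie in
one square of side $\delta$. Let $(\alpha,\beta)$ be one of these pairs. Passing
to a subsequence and renumbering, we get a martingale $\xi_1,\ldots,\xi_{N+1}$,
with filtration $\mathcal{A}_1\subseteq\cdots\subseteq\mathcal{A}_{N+1}$, whose
numbers $\varphi_p$ are as required. Replacing $\eta$ by its conditional
expectation, we may assume that it is $\mathcal{A}_{N+1}$-measurable.

Attach to every binary word $s$ of length $j\leq N$ a random atom $\rho_s$ of
$\mathcal{A}_{j+1}$ as follows. The atom of the empty word is drawn according to
the probabilities of the atoms of $\mathcal{A}_1$. The atoms $\rho_{s0}$ and
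$\rho_{s1}$ are drawn inside $\rho_s$ according to the conditional probabilities,
with fresh randomness for each draw. The space $Y$ of $X$-valued random vectors
on this new finite probability space, with the norm $\|\cdot\|$, is isometric to
a finite power of $X$. For words of length $N$ put $u_s=\xi_{N+1}(\rho_s)$ and
$v_s=\eta(\rho_s)$. Their norms are at most one. If $p_N(s-s')=p$, then $\rho_s$
and $\rho_{s'}$ are independent given their common atom of $\mathcal{A}_p$. Hence
$\langle v_s,u_{s'}\rangle=E\langle E(\eta\mid\mathcal{A}_p),\xi_p\rangle
=\varphi_p$.\hfill$\square$

\textbf{7. Proof of Theorem 2(b).} The linear map $(a,a')\mapsto(a',a+a')$ of
$\mathbb{F}_2^2$ permutes the three non-zero pairs cyclically. Let $B_+$ apply
this map to the digits $(1,2),(3,4),\ldots$ of an infinite binary sequence. Let
$B_-$ keep the first digit and apply the map to the digits $(2,3),(4,5),\ldots$.
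Let $G=\{+,-\}\times\{0,1,2\}$. For $\gamma=(\pm,i)\in G$ put
$\gamma s=B_\pm^is$ and $\sgn\gamma=\pm1$. These six maps are linear and preserve
the uniform distribution.

In the structure $\cI_*$, the sequence $s$ and the element $\gamma\in G$ are
independent and uniform. Agent 1 observes $s$, agent 2 observes $\gamma s$, and
the state is $\theta=(s_1,\gamma)$. Each agent's observation is independent of
$\gamma$.

Take the vectors of Lemma 1 with $\delta<\mu/8$. For an infinite sequence $s$,
the vectors $u_s$ and $v_s$ are those of its first $N$ digits. Define
$y(s,\gamma)=(y_1,y_2)\in Y^6\times Y$ and a vector $q(s,\gamma)=(q_1,q_2)$ of the
dual space by
\begin{align*}
y_1&=(u_{\gamma's})_{\gamma'\in G}, &
q_1&=\big((\sgn\gamma')(\tfrac16-\mathbf{1}_{\{\gamma'=\gamma\}})\,
v_{\gamma's}\big)_{\gamma'\in G},\\
y_2&=u_{\gamma s}, & q_2&=(\sgn\gamma)\,v_{\gamma s}.
\end{align*}
Both depend only on $\gamma$ and the word $[s]=(s_1,\ldots,s_{N+1})$. The vector
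$y_t$ is $\cF_t$-measurable, and
\begin{equation}
E_1q_1=0,\qquad E_2q_2=0,\qquad|y|^2\leq7,\qquad|q|^2\leq\tfrac{11}6.
\label{fair}
\end{equation}
For two sequences $s,s'$ and $w=s-s'$, the contribution of agent 2 cancels the
indicator in $q_1$, and we get
\begin{equation}
\langle q(s,\gamma),y(s',\gamma)\rangle
=\frac16\sum_{\gamma'\in G}(\sgn\gamma')\,\varphi_{p_N(\gamma'w)}. \label{pair}
\end{equation}
If $[s]=[s']$, this is zero. Suppose that $s_1=s_1'$ and $[s]\neq[s']$, so that
the first non-zero digit of $w$ has a position between $2$ and $N+1$. Under the
three powers of $B_+$ or $B_-$, the first non-zero pair of digits in the
corresponding pairing takes all three non-zero values. Two of these values begin
with $1$. The pairs of $B_+$ begin at odd positions, those of $B_-$ begin at even
positions, and $N+1$ is odd. Thus $p_N(B_+^iw)$ is odd for at least two values of
$i$, while $p_N(B_-^iw)$ is odd for exactly one. By (\ref{pair}),
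\begin{equation}
\langle q(s,\gamma),y(s',\gamma)\rangle\geq\frac{\beta-\alpha}6-\delta
\geq\frac{\mu-8\delta}6>0. \label{gap}
\end{equation}

Let $A_t$ be the convex hull of the values of $y_t$. For $\theta=(s_1,\gamma)$ let
$C_\theta$ be the convex hull of the points $y(s',\gamma)$ with $s_1'=s_1$. Put
\[
f(\theta,a)=-\dist(a,C_\theta).
\]
This function is concave and $1$-Lipschitz. The value is $0$, and it is attained
by the program $y$, which has finitely many values.

Let $x$ be adapted to a compression $m=(m_1,m_2)$ using $b$ bits. Choose a point
of $C_\theta$ nearest to $x$ and write it as a convex combination
\[
\bar{y}=\sum_{[s']:\,s_1'=s_1}\nu([s'],\theta,m)\,y(s',\gamma).
\]
Given $\theta$, the word $[s]$ is uniform on $2^N$ values. Bounding
$\nu([s],\theta,m)$ by its sum over the at most $2^{2b}$ values of $m$, we find
that $E\nu([s],\theta,m)\leq2^{2b-N}$. Since $E(x\mid\cF)$ is adapted to $\cI_*$,
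(\ref{fair}) gives $E\langle q,x\rangle=0$. Hence, by (\ref{gap}),
\[
-\sqrt{11/6}\,F(x)\geq E\langle q,\bar{y}-x\rangle=E\langle q,\bar{y}\rangle
\geq\frac{\mu-8\delta}6\,(1-2^{2b-N}).
\]
Dividing the decisions and the payoff by $\sqrt7$ and adding $1$ to the payoff
gives a problem in $\cC(X)$. The loss in it is at least
$(\mu-8\delta)(1-2^{2b-N})/\sqrt{462}$. As $\sqrt{462}<22$, this exceeds $\mu/22$
for small $\delta$ and large $N$.\hfill$\square$

\textbf{8. Proof of Theorem 3.} Theorem 2(a) shows that (i) implies (ii). Suppose
that $\mu(X)>0$ and $|\Theta|\geq12$. We regard $\cI_*$ as a structure for $T$ and
$\Theta$ by adding states of probability zero and uninformed agents with a single
decision. Then (ii) fails by Theorem 2(b). Further, let $\cJ_1,\ldots,\cJ_i$ be
compressions of $\cI_*$, all using $b$ bits. Take the problem of Theorem 2(b) for
this $b$, and let $\cJ_{i+1}$ be the compression formed by its optimal program
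$y$. Then $d_X(\cJ_{i+1},\cJ_j)\geq\mu(X)/22$ for all $j\leq i$. This produces an
infinite separated sequence, so (iii) fails too. Since $\Pi$ is compact, (iv)
implies (iii). It remains to derive (iv) from (i).

We use the polynomials on $\Sigma$ defined in the Appendix. By induction,
$P(m_t^j=m\mid\cF)$ and $P(\zeta^j=\zeta\mid\cF)$ are polynomials of $h$ that do not
depend on $\cI$. Indeed, the latter is the product of an indicator of $\theta$ and
$n$ probabilities of the former kind, and
\[
P(m_t^{j+1}=(m,\zeta)\mid\cF)=P(m_t^j=m\mid\cF)\,E_tP(\zeta^j=\zeta\mid\cF).
\]
So the distribution $Q_k(\cI)$ of $\zeta^k$ is a continuous function of
$\pi(\cI)$. Since $|f|\leq1$,
\begin{equation}
|V(\cI^k,f)-V(\cJ^k,f)|\leq\sum_\zeta|Q_k(\cI)(\zeta)-Q_k(\cJ)(\zeta)|. \label{tv}
\end{equation}
By (\ref{tv}) and Theorem 2(a), $\pi(\cI_i)\rightarrow\pi(\cI)$ implies
$d_X(\cI_i,\cI)\rightarrow0$.

Conversely, let $d_X(\cI_i,\cI)\rightarrow0$. Any limit point of $\pi(\cI_i)$ has
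the form $\pi(\cJ)$, and $d_X(\cI,\cJ)=0$ by what we have just proved. It suffices
to show that $\pi(\cI)=\pi(\cJ)$. As $X$ contains a line, rescaling shows that
$\cI$ and $\cJ$ have equal values for all concave Lipschitz payoffs on boxes in
Euclidean spaces.

A polynomial of $h$ can be written as $\chi(\theta,w_1,\ldots,w_r)$, where
\[
w_i=E_{t_i}\chi_i(\theta,w_1,\ldots,w_{i-1}),\qquad i=1,\ldots,r.
\]
Here $\chi$ and $\chi_i$ are ordinary polynomials with coefficients depending on
$\theta$, the same for all structures. Choose compact intervals $\Delta_i$ such
that $\chi_i$ maps $\Theta\times\Delta_1\times\cdots\times\Delta_{i-1}$ into
$\Delta_i$. Let agent $t_i$ choose $a_i\in\Delta_i$, and put
\[
f_\delta(\theta,a)=-\sum_{i=1}^r\delta^{2i}
\big(a_i-\chi_i(\theta,a_1,\ldots,a_{i-1})\big)^2.
\]
In the variables $\delta^ia_i$ the Hessian is $-2I+O(\delta)$, uniformly on the
box. So for small $\delta>0$ the payoff is strongly concave, and in each structure
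there is a unique optimal program $x^\delta$. The first-order condition says that
$x_i^\delta$ is the projection on $\Delta_i$ of
\[
E_{t_i}\chi_i(\theta,x_1^\delta,\ldots,x_{i-1}^\delta)+O(\delta^2).
\]
By induction on $i$, $x_i^\delta\rightarrow w_i$ in $L_\infty$ as
$\delta\rightarrow0$.

Fix a small $\delta$. The payoff $f_\delta+\varepsilon\chi$ is concave for small
$|\varepsilon|$. Passing from $x^\delta$ to an adapted $x$ lowers $Ef_\delta$ by at
least $c\|x-x^\delta\|^2$ and changes $E\chi$ by at most $C\|x-x^\delta\|$, for
some $c,C>0$. Therefore
\[
V(\cI,f_\delta+\varepsilon\chi)=V(\cI,f_\delta)
+\varepsilon E\chi(\theta,x^\delta)+O(\varepsilon^2),
\]
and likewise for $\cJ$. Thus $E\chi(\theta,x^\delta)$ is the same in both
structures. Letting $\delta\rightarrow0$, we see that every polynomial has the same
integral under $\pi(\cI)$ and $\pi(\cJ)$. By (FA5) these measures coincide.
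\hfill$\square$

\section{Corollaries and applications}

\textbf{1. Material constraints.} Consider a Euclidean problem with partially
ordered time, as in \cite{EVZ}. Thus $T$ has a partial order $\preccurlyeq$, and
$\cF_s\subseteq\cF_t$ for $s\preccurlyeq t$. Write
$a^t=(a_s)_{s\preccurlyeq t}$. We impose the constraints
\begin{equation}
g_t(\theta,x^t)\geq0\quad\text{a.s.},\qquad t\in T, \label{material}
\end{equation}
where the real functions $g_t$ satisfy the following conditions.

\begin{itemize}
\item[(C)] The function $g_t(\theta,a^t)$ is concave and $1$-Lipschitz in $a^t$,
and $g_t(\theta(\omega),a^t)$ is $\cF_t$-measurable for each $a^t$.

\item[(D)] Some adapted program $\hat{x}$ satisfies
$g_t(\theta,\hat{x}^t)\geq\kappa>0$ a.s.\ for all $t$.

\item[(E)] In any state, if decisions $a_s\in A_s$, $s\prec t$, meet the
constraints of all $s\prec t$, then some $a_t\in A_t$ meets the constraint of $t$.
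\end{itemize}

Condition (E) is a pointwise form of the recourse assumption of \cite{EVZ}. To
keep the information ordered, we let agent $t$ hold the records $m_s^k$ of all
$s\preccurlyeq t$.

\textbf{Theorem 4.} \textit{Assume (C)--(E), and let $k\geq1$ and
$\varepsilon=5/(k+1)\leq\kappa$. For every adapted program $\bar{x}$ satisfying
(\ref{material}) there is a program $x$ satisfying (\ref{material}), with $x_t$ a
function of $(m_s^k)_{s\preccurlyeq t}$, such that}
\[
F(x)\geq F(\bar{x})-\varepsilon-4(\varepsilon/\kappa)^{2/3}.
\]

\textit{Proof.} Put $\delta=(\varepsilon/\kappa)^{2/3}$ and
$y=(1-\delta)\bar{x}+\delta\hat{x}$. By Jensen's inequality,
$F(Sy)\geq F(\bar{x})-2\delta$ and $g_t(\theta,(Sy)^t)\geq\delta\kappa$. By
Proposition 1(a) and Chebyshev's inequality, $Hy$ meets all the constraints
outside an event of probability at most $\varepsilon^2/(\delta\kappa)^2=\delta$.

Now go through $T$ in a sequence compatible with $\preccurlyeq$. Given the final
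decisions of her predecessors, agent $t$ keeps $(Hy)_t$ if it meets her constraint
and otherwise replaces it using (E). She can compute these decisions from the
records she holds. She also knows $g_t(\theta,\cdot)$, since by (C) it a.s.\
coincides with the function corresponding to the first state in her own record.
The changes occur with probability at most $\delta$ and cost at most $2\delta$.
Finally, $F(Hy)\geq F(Sy)-\varepsilon$.\hfill$\square$

\textbf{2. Zero-sum games.} Divide $T$ into two teams, the first maximizing and the
second minimizing $Ef$. By a \textit{game} we mean sets $A_t$ and a payoff $f$
satisfying (A) and (B), except that $f$ is now concave in the decisions of the
first team and convex in those of the second. By (FA3), a game has a value
$v(\cI,f)$, and both teams have optimal programs.

\textbf{Theorem 5.} \textit{Let $\mu(X)=0$. Then $v(\cI,f)$ depends on $\cI$ only
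through $\pi(\cI)$, and the values of all games form an equicontinuous family of
functions on $\Pi$. In the Euclidean case,
$|v(\cI,f)-v(\cI^k,f)|\leq10/(k+1)$.}

\textit{Proof.} Take $k$ and weights for which the bound in Proposition 1 is
$\varepsilon$. Let $y$ be optimal for the first team in $\cI$, and let $z$ be any
program of the second team adapted to $\cI$. Write $F(y,z)=Ef(\theta,y,z)$ and
$P_j=E(\cdot\mid\zeta^j)$. Four applications of Jensen's inequality give
\begin{align*}
F(Sy,z)&\geq\sum_j\lambda_jF(P_jy,z)\geq\sum_j\lambda_jF(P_jy,P_jz)\\
&\geq\sum_j\lambda_jF(y,P_jz)\geq F(y,Sz).
\end{align*}
Hence
\[
F(Hy,z)\geq F(y,Hz)-2\varepsilon\geq F(y,E(Hz\mid\cF))-2\varepsilon
\geq v(\cI,f)-2\varepsilon.
\]
If $z'$ is adapted to $\cI^k$, it is independent of $Hy$ given $\cF$, and so
$F(Hy,z')\geq F(Hy,E(z'\mid\cF))$. Thus $v(\cI^k,f)\geq v(\cI,f)-2\varepsilon$.
Exchanging the teams gives the opposite estimate. Inequality (\ref{tv}) holds for
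$v$ as well, and the theorem follows from the continuity of $Q_k$.\hfill$\square$

For example, Mertens's equicontinuity holds for the finite two-person games, of
all sizes, with payoffs $\langle\alpha_\theta(i),\beta_\theta(j)\rangle$, where
$\alpha_\theta(i)$ and $\beta_\theta(j)$ lie in a Euclidean unit ball of any
dimension. To see this, represent a mixed action by the corresponding mixture of
the vectors $(\alpha_\theta(i))_{\theta\in\Theta}$ or
$(\beta_\theta(j))_{\theta\in\Theta}$, and rescale by constants depending only on
$|\Theta|$. Mixed actions in general bounded games are measured in the
$\ell_1$-norm, which agrees with the negative result of \cite{GPR}.

\textbf{3. Shadow prices and the choice of information.} The vector
$\bar{q}=-q/\sqrt{11/6}$ from the proof of Theorem 2(b) is a stochastic Lagrange
multiplier in the sense of \cite{EVZ}. Indeed, $E_t\bar{q}_t=0$, and by
(\ref{fair})--(\ref{gap}) the decision $y$ maximizes
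$f(\theta,a)+\langle\bar{q},a\rangle$ over $A$ in every random situation. At these
prices, acting on a wrong word $[s']$ costs at least a fixed amount, however late
the first wrong digit occurs. Such prices arise from martingales along which the
expected cost $\varphi_p$ of a forecast decision at forecast prices keeps
oscillating. Theorem 2(a) shows that this oscillation is the only obstacle to
compression.

When $\mu(X)=0$, compactness also gives an existence theorem for the choice of an
information system. For any non-empty family of problems in $\cC(X)$ and any lower
semicontinuous cost $c:\Pi\rightarrow\mathbb{R}$, the net value
$\inf_fV(\cI,f)-c(\pi(\cI))$ attains its maximum over all information structures.

Our results concern the total value of the information discarded. They do not
provide the marginal theory of shadow prices for teams proposed in \cite{EVZ}.
Also, the general proof of Theorem 2(a) gives a bound of tower type on $k$, and we
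have determined the true order only for the Euclidean norm.

\section{Appendix: Auxiliary facts}

\textbf{1.} The first two facts concern the constant $\mu(X)$.

\begin{itemize}
\item[\textbf{(FA1)}] If $X$ has an equivalent uniformly convex norm, then
$\mu(X)=0$.
\end{itemize}

\textit{Proof.} The equality $\mu(X)=0$ is preserved under renorming, so let $X$ be
uniformly convex. Then so is $\ell_2(X)$ (Day \cite{Da}); denote its modulus of
convexity by $\delta(\cdot)$. For a martingale with $\|\xi_{2r}\|\leq1$ we have
$\|\xi_{j-1}\|\leq\|(\xi_{j-1}+\xi_j)/2\|$ and $\|\xi_{j-1}\|\leq\|\xi_j\|$. If
$\|\xi_j-\xi_{j-1}\|\geq\varepsilon$, it follows that
$\|\xi_j\|-\|\xi_{j-1}\|\geq\delta(\varepsilon)\|\xi_j\|
\geq\varepsilon\delta(\varepsilon)/2$. This can happen at most
$2/(\varepsilon\delta(\varepsilon))$ times. Hence
$\mu_r(X)\leq\varepsilon+4/(r\varepsilon\delta(\varepsilon))$.\hfill$\square$

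\begin{itemize}
\item[\textbf{(FA2)}] If all finite-dimensional $\ell_1$-spaces embed in $X$ with
distortion at most $D$, then $\mu(X)\geq2/D$.
\end{itemize}

\textit{Proof.} Draw a uniform word of length $2r$ in an alphabet of $K$ letters.
Let $\xi_j$ be its conditional distribution given the first $j$ letters. This is a
martingale of unit vectors in an $\ell_1$-space. Let $\eta$ assign $(-1)^i$ to each
word whose longest common prefix with the drawn word has length $i$. Then
$(-1)^j\langle\eta,\xi_j\rangle\geq1-2/K$. So the left-hand side of (\ref{mu}) is
at least $2-4/K$, and we let $K\rightarrow\infty$.\hfill$\square$

A Banach lattice either contains these $\ell_1$-spaces with bounded distortion or
has an equivalent uniformly convex norm \cite[Section 1.f]{LT}. For lattices,
therefore, the sufficient condition in (FA1) is also necessary.

\textbf{2.} The next two facts are standard.

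\begin{itemize}
\item[\textbf{(FA3)}] Every problem has an optimal adapted program, and every game
has a saddle point in adapted programs.
\end{itemize}

Indeed, the adapted programs form a closed, bounded and convex subset of an
$L_2$-space of finite-dimensional vectors, and so a weakly compact set. A
continuous concave functional on it is weakly upper semicontinuous. For games one
applies the minimax theorem of Sion \cite{Si}.

\begin{itemize}
\item[\textbf{(FA4)}] Let $s_w$, $w\in W$, be finitely many independent uniform
signs, and let $m$ take at most $2^b$ values. If $a_w$ are functions of $m$ with
values in $[-1,1]$, then $\sum_w(Ea_ws_w)^2\leq2b$.
\end{itemize}

\textit{Proof.} Let $I$ be the mutual information in natural units. By Pinsker's
inequality, $2I(m;s_w)\geq E[E(s_w\mid m)^2]\geq(Ea_ws_w)^2$. By independence,
$\sum_wI(m;s_w)\leq I(m;(s_w)_w)\leq b\ln2$.\hfill$\square$

\textbf{3.} Write a point of $\Sigma^{j+1}$ as $(h^j,(\nu_t^j)_{t\in T})$. The
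\textit{polynomials} on $\Sigma^0$ are all real functions. Those on $\Sigma^{j+1}$
form the algebra generated by the functions $\phi(h^j)$ and $\int\phi\,d\nu_t^j$,
where $\phi$ is a polynomial on $\Sigma^j$. All of them are regarded as functions
on $\Sigma$.

\begin{itemize}
\item[\textbf{(FA5)}] The polynomials are dense in $C(\Sigma)$, and $\Pi$ is weakly
compact (cf.\ \cite{MZ}).
\end{itemize}

\textit{Proof.} If the polynomials are dense in $C(\Sigma^j)$, then those on
$\Sigma^{j+1}$ separate points. So density follows by induction from the
Stone--Weierstrass theorem. Every $\pi\in\Pi$ satisfies
\[
\int\Big(\phi(h^j)-\int\phi\,d\nu_t^j\Big)\,\psi(\nu_t^0,\nu_t^1,\ldots)\,d\pi=0
\]
for all $j$, $t$ and continuous $\phi$, $\psi$. Conversely, let a probability
measure $\pi$ satisfy these equations. Take $(\Sigma,\pi)$ as the probability space
and put $\cF_t=\sigma(\nu_t^0,\nu_t^1,\ldots)$. By induction, the hierarchy of this
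structure is a.s.\ the identity map, so $\pi\in\Pi$. Thus $\Pi$ is a closed subset
of the compact space $\mathcal{P}(\Sigma)$.\hfill$\square$

\end{document}
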